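# Finite-Sample Coverage of Flat Hyperpriors in Kernel-Based Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust error bounds for kernel-based identification are computed over a set of hyperparameters with high posterior probability. This paper asks when that probability is also a guarantee for every fixed value of the true hyperparameters. Rectangles that keep the decay rate away from one have no such guarantee. In contrast, the flat-hyperprior upper credible limit for the kernel scale, taken at each decay rate, has at least its nominal coverage for every input, data length and noise level. A hyperprior on the scale has this property if and only if it is non-decreasing, so the flat one is the tightest. The proof uses Hopf's maximal ergodic lemma. It also gives a joint confidence set for both hyperparameters that is always contained in the likelihood-mixing set of the same level. Error bounds, lower limits and an extension to unknown noise variance are derived.

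## I. Introduction

The kernel-based method models an impulse response as a Gaussian process whose covariance depends on a scale and a decay rate [1], [2]. When these hyperparameters are known, the posterior covariance gives exact error bounds. When they are estimated, the same bounds can be much too narrow [3].

Yin and Smith [3], extending [4], therefore maximize the posterior variance over a rectangle of hyperparameters with posterior probability $1-\delta'$. Their default hyperprior is constant. If the true hyperparameters were drawn from the hyperprior, $1-\delta'$ would be an average coverage probability. However, nothing can be drawn from a constant density on an unbounded set, and an average does not protect any particular value. This raises a question: *for which sets and hyperpriors is the posterior probability a guarantee at every true value?*

In identification, the coverage of Bayesian uncertainty sets has been compared by simulation [5]. In statistics, the kernel scale is a variance component. Agreement between posterior probability and coverage is well understood asymptotically [6], and flat variance priors have been studied through expansions and simulations for random effects [7], [8]. The closest finite-sample results are those of Zhang and Woodroofe [9] and Marchand and Strawderman [10]. They need a pivot and an invariance group. Here this means that the nonzero eigenvalues of the noise-free output covariance coincide, which is far from true for stable kernels.

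Non-Bayesian alternatives include exact pivotal intervals [11], asymptotically valid score intervals [12], and tests calibrated by simulation at each hyperparameter value. Likelihood mixing [13], [14] gives finite-sample sets for several parameters without calibration. None of these determines the coverage of a credible set.

This paper shows that the flat-hyperprior upper limit for the scale never undercovers, whatever the eigenvalues, and characterizes all hyperpriors with this property. To our knowledge, neither result was known for variance components with unequal eigenvalues. The key observation is that increasing the scale amounts to adding independent noise to the output. The scale is thus the time variable of a Markov semigroup, and a posterior tail probability is a ratio of ergodic integrals. The same argument handles an unknown decay rate and shrinks the likelihood-mixing set without lowering its guaranteed level.

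*Notation.* The positive semidefinite order is written $\preccurlyeq$, and $\mathbf 1\{\cdot\}$ is an indicator. The $\chi^2_n$ distribution function is $F_n$, and $\mu_\delta$ is the $(1-\delta/2)$-quantile of $\mathcal N(0,1)$. The levels $\alpha,\delta,\delta'$ lie in $(0,1)$.

## II. The Kernel-Based Method with Fixed True Hyperparameters

### A. Model and Kernels

Consider the finite impulse response model

$$
\mathbf y=\Phi\mathbf g+\mathbf e,\qquad \mathbf g\sim\mathcal N(0,K(\eta_0)),\qquad \mathbf e\sim\mathcal N(0,\sigma^2\mathbb I), \tag{1}
$$

where $\mathbf g$ and $\mathbf e$ are independent and $\Phi\in\mathbb R^{N\times n_g}$ is the Toeplitz matrix of a fixed input. Throughout, $n_g\ge3$ and $\Phi$ has full column rank. The variance $\sigma^2>0$ is known, except where stated in Section III-E.

The hyperparameters are $\eta=(c,\lambda)\in\mathbb H=[0,\infty)\times(0,1)$, and $K(\eta)=cK_\lambda$. For $i,j=1,\dots,n_g$, the entries of $K_\lambda$ are:

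1. diagonal (DI): $\lambda^i\,\mathbf 1\{i=j\}$;
2. tuned/correlated (TC): $\lambda^{\max(i,j)}$;
3. stable spline (SS): $\lambda^{2\max(i,j)}\big(\lambda^{\min(i,j)}/2-\lambda^{\max(i,j)}/6\big)$.

All three matrices are positive definite. The coverage guarantees below use no other property of them.

For any $K\succcurlyeq0$, the marginal likelihood is

$$
p(\mathbf y|K)=\det(2\pi\Psi)^{-1/2}\exp\big(-\tfrac12\mathbf y^\top\Psi^{-1}\mathbf y\big),\qquad \Psi=\sigma^2\mathbb I+\Phi K\Phi^\top. \tag{2}
$$

We write $p(\mathbf y|\eta)=p(\mathbf y|K(\eta))$ and $R_\lambda=\Phi K_\lambda\Phi^\top$. With $K=K(\eta)$, the posterior mean and covariance of $\mathbf g$ are

$$
\hat{\mathbf g}(\eta)=K\Phi^\top\Psi^{-1}\mathbf y,\qquad \Sigma(\eta)=K-K\Phi^\top\Psi^{-1}\Phi K. \tag{3}
$$

### B. Problem Statement

The true value $\eta_0=(c_0,\lambda_0)$ is an unknown constant, and $\mathbb P_{\eta_0}$ denotes probability under (1). A data-dependent set $\mathcal C\subseteq\mathbb H$ is called *valid* if

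$$
\mathbb P_{\eta_0}(\eta_0\in\mathcal C)\ge1-\delta'\qquad\text{for every }\eta_0\in\mathbb H. \tag{4}
$$

As in [3], the kernel structure is assumed correct and $\mathbf g$ is random. No distribution is assumed for $\eta_0$.

## III. Hyperparameter Sets with Guaranteed Coverage

### A. Pitfalls with Credible Rectangles

There are two obstacles to (4) for the rectangles of [3]. Both come from the decay rate.

**Proposition 1.** *For the DI, TC and SS kernels:*

*(a) $\int_{\mathbb H}p(\mathbf y|\eta)\,d\eta=\infty$ for every $\mathbf y$.*

*(b) If a statistic satisfies $\lambda_2(\mathbf y)<1$ for all $\mathbf y$, then $\mathbb P_{(c_0,\lambda_0)}(\lambda_0\le\lambda_2)\to0$ as $\lambda_0\to1$, for every $c_0$.*

*Proof.* (a) For $c\le1/\lambda$, the entries of $K(\eta)$ are bounded by one. By compactness, $p(\mathbf y|\eta)$ has a positive lower bound on this region, whose area is $\int_0^1d\lambda/\lambda=\infty$.

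(b) The kernels extend continuously to $\lambda=1$, so the law of $\mathbf y$ converges in total variation as $\lambda_0\to1$. Under the limiting law, the probability of $\{\lambda_2\ge\lambda_0\}$ tends to that of $\{\lambda_2\ge1\}$, which is zero. ∎

Part (a) shows that the jointly flat hyperprior has no posterior. Part (b), an argument of the type in [15], shows that no hyperprior validates a rectangle whose upper edge is always below one. The TC covariance bound in [3, Lemma 1] needs such an edge. We therefore apply the flat hyperprior at each decay rate separately.

### B. Valid Sets and Worst-Case Posterior Variances

Define the flat posterior tail probability

$$
\tau(c,\lambda)=\frac{\int_c^\infty p(\mathbf y|tK_\lambda)\,dt}{\int_0^\infty p(\mathbf y|tK_\lambda)\,dt}. \tag{5}
$$

The upper credible limit $\bar c(\lambda)$ is the unique solution of $\tau(\bar c,\lambda)=\delta'$.

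To discard implausible decay rates as well, choose any probability measure $\nu$ on $\mathbb H$ before observing $\mathbf y$. It is a design choice and need not describe $\eta_0$. Put

$$
q(\mathbf y)=\int p(\mathbf y|\eta')\,\nu(d\eta'),\qquad
B(\lambda)=\frac{\int_0^\infty\!\int p\big(\mathbf y|K(\eta')+tK_\lambda\big)\,\nu(d\eta')\,dt}{\int_0^\infty p(\mathbf y|tK_\lambda)\,dt}. \tag{6}
$$

Thus $B(\lambda)$ is the Bayes factor for adding a second kernel to $tK_\lambda$, with a flat hyperprior on $t$ in both models. The integrals over $t$ converge because their integrands are at most $\det(2\pi(\sigma^2\mathbb I+tR_\lambda))^{-1/2}=O(t^{-n_g/2})$. The proposed set is

$$
\mathcal C_\nu=\big\{\eta:\ p(\mathbf y|\eta)\ge\delta'q(\mathbf y)\ \text{ and }\ \tau(c,\lambda)\ge\delta'B(\lambda)\big\}. \tag{7}
$$

The first condition alone defines the likelihood-mixing set [13], [14], whose usual proof by Markov's inequality spends all of $\delta'$. The second condition limits $c$ from above and removes every $\lambda$ with $B(\lambda)>1/\delta'$. The next lemma allows both conditions to be imposed with the same $\delta'$. It is a case of Hopf's maximal ergodic lemma [16].

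**Lemma 1.** *Let $p,q$ be bounded continuous probability densities on $\mathbb R^N$, and let $D\succcurlyeq0$. Denote by $p_t,q_t$ their convolutions with $\mathcal N(0,tD)$. Then the set*

$$
E=\Big\{\mathbf y:\ \int_0^Tp_t(\mathbf y)\,dt<\alpha\int_0^Tq_t(\mathbf y)\,dt\ \text{ for some }T>0\Big\}
$$

*satisfies $\int_Ep\le\alpha\int_Eq\le\alpha$.*

*Proof.* See Appendix I. ∎

The main result follows.

**Theorem 1.** *For every $\nu$, the set $\mathcal C_\nu$ is valid. In particular,*

$$
\mathbb P_{\eta_0}\big(c_0\le\bar c(\lambda_0)\big)\ge1-\delta'\qquad\text{for every }\eta_0\in\mathbb H. \tag{8}
$$

*Proof.* Apply Lemma 1 with $p=p(\cdot|\eta_0)$, the density $q$ in (6), $D=R_{\lambda_0}$ and $\alpha=\delta'$. Both densities are continuous and bounded by $(2\pi\sigma^2)^{-N/2}$. Covariances add under convolution, so

$$
p_t(\mathbf y)=p\big(\mathbf y|(c_0+t)K_{\lambda_0}\big),\qquad
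q_t(\mathbf y)=\int p\big(\mathbf y|K(\eta')+tK_{\lambda_0}\big)\,\nu(d\eta').
$$

If $\eta_0$ violates the first condition in (7), then $p_0(\mathbf y)<\delta'q_0(\mathbf y)$. By continuity in $t$, the inequality defining $E$ holds for small $T$.

If $\eta_0$ violates the second condition, cancel the common denominator of (5) and (6). This gives $\int_0^\infty p_t(\mathbf y)\,dt<\delta'\int_0^\infty q_t(\mathbf y)\,dt$, so the inequality defining $E$ holds for large $T$.

Hence $\{\eta_0\notin\mathcal C_\nu\}\subseteq E$, which has probability at most $\delta'$.

For (8), concentrate $\nu$ on $c=0$. Then $B\equiv1$, and the second condition in (7) reads $c\le\bar c(\lambda)$. ∎

The region $\{c\le\bar c(\lambda)\}$ has posterior probability exactly $1-\delta'$ under every hyperprior that is flat in $c$ and has a proper posterior. By (8), this credible region is also a confidence region for both hyperparameters.

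For $c>0$ we have $\Sigma(\eta)=\sigma^2(\Phi^\top\Phi+\sigma^2c^{-1}K_\lambda^{-1})^{-1}$, which increases with $c$. So with probability at least $1-\delta'$, simultaneously for all $l$,

$$
\Sigma(\eta_0)\preccurlyeq\Sigma(\bar c(\lambda_0),\lambda_0),\qquad
\Sigma_{l,l}(\eta_0)\le\sup_\lambda\Sigma_{l,l}(\bar c(\lambda),\lambda).
$$

A valid worst-case variance thus needs only a one-dimensional search, for any kernel.

*Remark 1.* The proof of (8) applies to any model $\mathcal N(0,V+cD)$ with known $V\succ0$ and known $D\succcurlyeq0$ of rank at least three. This includes the signal variance in Gaussian process regression. After passing to error contrasts, it includes the between-study variance in meta-analysis with arbitrary known study variances.

### C. Stochastic Error Bounds

Let $\hat\eta\in\mathbb H$ be any estimate of the hyperparameters. Maximizing over a confidence set for the nuisance parameters, as in [17], leads to the radius

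$$
r_l=\sup_{\eta\in\mathcal C\cup\{\hat\eta\}}\Big(|\hat g_l(\eta)-\hat g_l(\hat\eta)|+\mu_\delta\sqrt{\Sigma_{l,l}(\eta)}\Big). \tag{9}
$$

**Theorem 2.** *If $\mathcal C=\mathcal C_\nu$, or $\mathcal C$ is any other valid set, then for every $\eta_0\in\mathbb H$ and every $l$,*

$$
\mathbb P_{\eta_0}\big(|\hat g_l(\hat\eta)-g_l|\le r_l\big)\ge(1-\delta)(1-\delta').
$$

*Proof.* The residual $\mathbf g-\hat{\mathbf g}(\eta_0)$ has law $\mathcal N(0,\Sigma(\eta_0))$ and is independent of $\mathbf y$. The event $|g_l-\hat g_l(\eta_0)|\le\mu_\delta\sqrt{\Sigma_{l,l}(\eta_0)}$ therefore has probability at least $1-\delta$ and is independent of $\{\eta_0\in\mathcal C\}$. On their intersection, the triangle inequality gives the bound. ∎

*Remark 2.* Let $S$ be the orthogonal projection onto the range of $\Phi$. It is shown in [3] that $|\hat g_l(\eta)|\le\sqrt{\Sigma_{l,l}(\eta)}\,\|S\mathbf y\|/\sigma$. Consequently,

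$$
r_l\le\Big(\mu_\delta+\frac2\sigma\|S\mathbf y\|\Big)\sup_{\eta\in\mathcal C\cup\{\hat\eta\}}\sqrt{\Sigma_{l,l}(\eta)}.
$$

So the bound of [3, Theorem 1] holds at every fixed $\eta_0$, with its stated probability, once the rectangle is replaced by $\mathcal C_\nu\cup\{\hat\eta\}$.

### D. Selecting the Hyperprior

A decreasing hyperprior would give a smaller upper limit. An example is $c^{-1/2}$, which is flat in the standard deviation. We now show that every such choice loses the guarantee.

Consider a density $\pi\ge0$ on $[0,\infty)$ that does not depend on $\lambda$ or on the experiment. Assume that, for some $k\ge1$,

$$
0<\int_0^\infty(1+c)^{-k}\pi(c)\,dc<\infty. \tag{10}
$$

This says precisely that the posterior exists for sufficiently large $n_g$. Let $\tau_\pi$ be (5) with $dt$ replaced by $\pi(t)\,dt$.

Fix $\delta'$ and $\sigma^2$. Call $\pi$ *universally valid* if $\{\eta:\tau_\pi(\eta)\ge\delta'\}$ is valid for the three kernels, all $n_g\ge\max(3,2k)$, and all inputs with full-rank $\Phi$.

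**Lemma 2.** *If $\pi$ is universally valid, then*

$$
\int_0^\infty(c+v)\,\pi(c)\,\phi'(c)\,dc\le0 \tag{11}
$$

*for every $v>0$ and every smooth $\phi\ge0$ with compact support in $(0,\infty)$.*

*Proof.* See Appendix II. ∎

**Theorem 3.** *A density satisfying (10) is universally valid if and only if it agrees almost everywhere with a non-decreasing function. For every data set, the flat hyperprior gives the smallest upper limit among these densities.*

*Proof.* Suppose $\pi$ is non-decreasing, and abbreviate $L(t)=p(\mathbf y|tK_\lambda)$. Then

$$
\int_c^\infty L\pi\ge\pi(c)\int_c^\infty L,\qquad \int_0^cL\pi\le\pi(c)\int_0^cL.
$$

These inequalities give $\tau_\pi\ge\tau$ when $\pi(c)>0$, and $\tau_\pi=1$ when $\pi(c)=0$. So the upper limit under $\pi$ is at least $\bar c(\lambda)$, and (8) gives validity.

Conversely, divide (11) by $v$ and let $v\to\infty$. This gives $\int\pi\phi'\le0$ for all nonnegative test functions $\phi$. The distributional derivative of $\pi$ is thus nonnegative, so $\pi$ has a non-decreasing version. ∎

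### E. Lower Limits and Unknown Noise Variance

Lemma 1 relies on turning data from one parameter value into data from a shifted value exactly. For two further limits, we use a version that needs only inequalities.

**Lemma 3.** *Let $-\infty\le a<t_0$. Let $p_t$, $t>a$, be probability densities that are pointwise continuous in $t$, with laws $P_t$. Define*

$$
A=\Big\{(1-\alpha)\int_{t_0}^\infty p_t\,dt<\alpha\int_a^{t_0}p_t\,dt\Big\}, \tag{12}
$$

*and, for an event $W$,*

$$
J(W)=\alpha\int_a^{t_0}P_t(W^c)\,dt+(1-\alpha)\int_{t_0}^\infty P_t(W)\,dt.
$$

*Suppose that $J(W)<\infty$ for some $W$. Suppose also that for each $h>0$ there is an event $A_h$ with*

$$
P_t(A_h)\ge P_{t+h}(A)\ \text{ for }t<t_0,\qquad P_t(A_h)\le P_{t+h}(A)\ \text{ for }t>t_0. \tag{13}
$$

*Then $P_{t_0}(A)\le\alpha$.*

*Proof.* See Appendix III. ∎

Note that $A$ is the event that the flat posterior probability of $t>t_0$ is below $\alpha$.

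Let $s_1\ge\dots\ge s_N\ge0$ be the eigenvalues of $R_\lambda$. The density of $\mathcal N(0,\sigma^2\mathbb I+cR_\lambda)$ is defined for all $c>-\sigma^2/s_1$. On this extended range, let $\underline c_\alpha(\lambda)$ be the posterior $\alpha$-quantile under the weight $dc/(\sigma^2+cs_1)$.

When $\sigma^2$ is unknown, put $\rho=c/\sigma^2$. Let $\bar\rho_\alpha(\lambda)$ be the posterior $(1-\alpha)$-quantile of $\rho$ under the weight $d\rho\,d\sigma^2/\sigma^2$.

**Theorem 4.** *For all true values of $c$, $\lambda$ and $\sigma^2$:*

*(a) $\mathbb P\big(c_0\ge\underline c_\alpha(\lambda_0)\big)\ge1-\alpha$.*

*(b) If $N>n_g$, then $\mathbb P\big(\rho_0\le\bar\rho_\alpha(\lambda_0)\big)\ge1-\alpha$.*

*Proof.* Let $x_i$ be the coordinates of $\mathbf y$ in an orthonormal eigenbasis of $R_{\lambda_0}$.

(a) Put $t=-\ln(1+cs_1/\sigma^2)\in\mathbb R$, and let $t_0$ correspond to $c_0$. The weight is flat in $t$. Under $P_t$, the variables $z_i=x_i/\sigma$ are independent centered Gaussians with variances

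$$
\psi_i(t)=1-s_i/s_1+(s_i/s_1)e^{-t}.
$$

The posterior exists almost surely. Indeed, the density of $z_1$ is integrable in $t$ when $z_1\ne0$, and the density of each other $z_i$ is at most $1/|z_i|$. The event $c_0<\underline c_\alpha(\lambda_0)$ is (12) with $a=-\infty$. Since $\psi_1(t)=e^{-t}$, the event $W=\{|z_1|>1\}$ has $J(W)<\infty$.

The ratio $p_t/p_{t_0}$ is non-increasing in each $|z_i|$ for $t>t_0$, and non-decreasing for $t<t_0$. Thus membership in $A$ is preserved when any $|z_i|$ increases. It follows that the probability of $A$ is non-decreasing in each variance.

Set $\kappa_i=\psi_i(t_0+h)/\psi_i(t_0)$ and $A_h=\{z:(\sqrt{\kappa_i}\,z_i)_i\in A\}$. Each $\ln\psi_i$ is convex, so $\kappa_i\psi_i(t)\ge\psi_i(t+h)$ for $t<t_0$, with the reverse inequality for $t>t_0$. This proves (13), and Lemma 3 applies.

(b) The case $\rho_0=0$ is immediate. Otherwise put

$$
t=\rho-\rho_0,\qquad w_i=\frac{s_i}{1+\rho_0s_i}\in[0,1/\rho_0),\qquad z_i=\frac{x_i}{\sqrt{1+\rho_0s_i}}.
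$$

The $z_i$ are independent with variances $\sigma^2(1+tw_i)$. Relative to the uniform distribution on the sphere, the direction $\omega=z/\|z\|$ has density

$$
p_t(\omega)=\prod_i(1+tw_i)^{-1/2}\Big(\sum_i\frac{\omega_i^2}{1+tw_i}\Big)^{-N/2}. \tag{14}
$$

Integrating (2) against $d\sigma^2/\sigma^2$ at fixed $\rho$ gives (14) up to a factor independent of $t$. Since $N>n_g$, some $w_i$ vanish, and (14) is almost surely $O(t^{-n_g/2})$. The posterior therefore exists, and the failure event is (12) with $a=-\rho_0$ and $t_0=0$. Also $J(\emptyset)=\alpha\rho_0<\infty$.

Regard $A$ as a cone in $z$. Multiply each $z_i^2$ by $\kappa(w_i)$, where $\kappa$ is positive and non-increasing. By Chebyshev's sum inequality, the weighted average in (14) does not decrease for $t>0$ and does not increase for $t<0$. This operation therefore maps $A$ into itself. Hence multiplying the variances by a non-increasing function of $w_i$ cannot lower the probability of $A$. Taking reciprocals, a non-decreasing multiplier cannot raise it.

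Take $A_h=\{z:(\sqrt{1+hw_i}\,z_i)_i\in A\}$. The variances that determine $P_t(A_h)$ and $P_{t+h}(A)$ have ratio

$$
\frac{(1+tw)(1+hw)}{1+(t+h)w}=1+th\,\frac{w^2}{1+(t+h)w}\qquad\text{at }w=w_i.
$$

On $[0,1/\rho_0)$, the last denominator is positive and the last fraction is increasing in $w$. The ratio is thus non-increasing for $t<0$ and non-decreasing for $t>0$. This proves (13), and Lemma 3 applies again. ∎

*Remark 3.* By (8) and part (a), the band $\underline c_\alpha(\lambda)\le c\le\bar c(\lambda)$ has coverage at least $1-\alpha-\delta'$. Part (a) also shows that $\underline c_{1-\delta'}(\lambda)$, used as a strict upper limit, has coverage at most $1-\delta'$. Two computable posterior quantiles therefore have coverages on opposite sides of the nominal level.

## IV. Analytical Example

A closed-form example shows that (8) is sharp and that the second condition in (7) can matter substantially. Take $K=c\,\mathbb I_n$, the DI kernel at $\lambda=1$, with only $c_0>0$ unknown. Use an impulse input with $\Phi=u_1\mathbb I_n$, and write

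$$
v=\sigma^2/u_1^2,\qquad b=c+v,\qquad \hat b=\|\mathbf y\|^2/(nu_1^2).
$$

The substitution $x=n\hat b/b$ in (5) gives

$$
\tau(c)=\frac{F_{n-2}(n\hat b/b)}{F_{n-2}(n\hat b/v)},\qquad\text{where }\ n\hat b/b_0\sim\chi_n^2. \tag{15}
$$

*Sharpness.* As $n\to\infty$, the denominator of (15) tends to one in probability, and $\tau(c_0)$ converges in law to a uniform variable. The coverage in (8) thus tends to $1-\delta'$, so no larger constant holds for all experiments.

*Comparison with likelihood mixing.* Let $\nu$ have a bounded density in $c$, with $\nu([0,c_0])>0$. With $s=\ln(b/\hat b)$, the likelihood divided by its value at $\hat b$ is

$$
\exp\big(-\tfrac n2(s+e^{-s}-1)\big).
$$

Its integral against $\nu$ is $O(n^{-1/2})$ in probability. For $0\le s\le\sqrt{(\ln n)/n}$, it is at least $e^{-ns^2/4}\ge n^{-1/4}$. With probability tending to one, the likelihood-mixing set therefore reaches $s=\sqrt{(\ln n)/n}$.

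On the other hand, Fubini's theorem gives

$$
B=\frac{\int_0^\infty p(\mathbf y|c)\,\nu([0,c])\,dc}{\int_0^\infty p(\mathbf y|c)\,dc}.
$$

By (15), the flat posterior concentrates at $c_0$, so $B\to\nu([0,c_0])>0$ in probability. The condition $\tau(c)\ge\delta'B$ then forces $n\hat b/b\ge n-O(\sqrt n)$, that is, $s\le O(n^{-1/2})$. At the same guaranteed level and with the same $\nu$, the upper margin of $\mathcal C_\nu$ is smaller by a factor of order at least $\sqrt{\ln n}$.

## V. Conclusions

The flat hyperprior on the kernel scale gives an upper credible limit that is also a finite-sample confidence limit, and no tighter hyperprior does so in every experiment. Applied at each decay rate, it yields valid sets for both hyperparameters. The resulting error bounds hold for every true value of the hyperparameters.

The guarantees concern the Gaussian model (1) with an open-loop input and a fixed data length. They are not statements about an individual impulse response. Likelihood mixing also remains valid under feedback and optional stopping, which is not claimed for $\mathcal C_\nu$. The rate at which $\mathcal C_\nu$ localizes the decay rate is left open.

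## Appendix I: Proof of Lemma 1

We follow Garsia's argument [18]. Let $H_t$ denote convolution with $\mathcal N(0,tD)$. These operators are positive, preserve integrals, and satisfy $H_sH_t=H_{s+t}$. Put

$$
f=\alpha q-p,\qquad G_T=\int_0^TH_tf\,dt,
$$

so that $E=\{G_T>0\text{ for some }T\}$.

Fix $h>0$ and $m\ge1$, and let $M=\max_{0\le j\le m}G_{jh}$. This function is integrable, and it is nonnegative because $G_0=0$. For $1\le j\le m$,

$$
G_{jh}=G_h+H_hG_{(j-1)h}\le G_h+H_hM.
$$

On $\{M>0\}$ the maximum is attained at some $j\ge1$, so $G_h\ge M-H_hM$ there. Since $H_hM\ge0$,

$$
\int_{\{M>0\}}G_h\ge\int M-\int H_hM=0.
$$

Letting $m\to\infty$ gives $\int_{E_h}G_h\ge0$, where $E_h=\{G_{jh}>0\text{ for some }j\}$.

Now let $h\to0$ through powers of $1/2$. The sets $E_h$ increase to $E$, because $G_T(\mathbf y)$ is continuous in $T$. Also $G_h/h\to f$ in $L^1$, by continuity of translations in $L^1$. Hence $\int_Ef\ge0$, which is the claim.

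## Appendix II: Proof of Lemma 2

Use the DI kernel with $N=n_g=n$ large, and an impulse input with $\sigma^2/u_1^2=v$. Fix $c_0>0$ and put $b_0=c_0+v$. Define $\tilde\pi(b)=b\,\pi(b-v)$ for $b>v$, and $\tilde\pi(b)=0$ otherwise.

Write $y_i=u_1(v+c_0\lambda_0^i)^{1/2}\xi_i$ with independent standard Gaussian $\xi_i$, and let $X=\sum_i\xi_i^2$. For $\lambda_0\ge1/2$, the likelihood is bounded by a constant times $(1+c)^{-n/2}$. By (10) and dominated convergence, $\tau_\pi(c_0,\lambda_0)\to\tau_n(X)$ as $\lambda_0\to1$, where

$$
\tau_n(x)=\frac{\int_{b_0}^\infty b^{-n/2}e^{-b_0x/(2b)}\,\tilde\pi(b)\,db/b}{\int_0^\infty b^{-n/2}e^{-b_0x/(2b)}\,\tilde\pi(b)\,db/b}.
$$

Universal validity and Fatou's lemma give $\mathbb P(\tau_n(X)<\delta')\le\delta'$.

The function $\tau_n$ is continuous. It is also non-decreasing, since increasing $x$ multiplies the integrand by an increasing function of $b$. Let $x_n=F_n^{-1}(\delta')$. If $\tau_n(x_n)<\delta'$, then $\tau_n<\delta'$ on an interval $(0,x_n+\epsilon)$, whose probability exceeds $\delta'$. Hence $\tau_n(x_n)\ge\delta'$.

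Substitute $b=b_0x_n/x$ in this inequality. The weight becomes a multiple of the $\chi_n^2$ density, so with $Z_n=\ln(x_n/X)$,

$$
\mathbb E\big[(\mathbf 1\{Z_n\ge0\}-\delta')\,\tilde\pi(b_0e^{Z_n})\big]\ge0\qquad\text{for all }b_0>v.
$$

Extend $\phi$ by zero to $\mathbb R$, multiply by $\phi(b_0-v)/b_0$, and integrate over $b_0$. This yields

$$
\mathbb E\big[(\mathbf 1\{Z_n\ge0\}-\delta')\,U(Z_n)\big]\ge0,\qquad
U(s)=\int_0^\infty\pi(c)\,\phi\big((c+v)e^{-s}-v\big)\,dc. \tag{16}
$$

The function $U$ is smooth. By (10), $|U(s)|+|U''(s)|\le Ce^{k|s|}$ for a constant $C$ independent of $n$.

We have $x_n=n+O(\sqrt n)$. The moments of $X$ and $1/X$ give $\mathbb Ee^{2k|Z_n|}=O(1)$, which also justifies the interchange of integrals in (16). The variable $\ln X$ has mean $\ln n+O(n^{-1})$ and $j$-th cumulant $O(n^{1-j})$ for $j\ge2$, so $\mathbb EZ_n^4=O(n^{-2})$. By the Cauchy–Schwarz inequality, $\mathbb E[Z_n^2e^{k|Z_n|}]=O(n^{-1})$.

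Expand $U$ around zero in (16). The constant term vanishes because $\mathbb P(Z_n\ge0)=\delta'$. Therefore

$$
0\le U'(0)\,m_n+O(n^{-1}),\qquad
m_n=\mathbb E\big[(\mathbf 1\{Z_n\ge0\}-\delta')Z_n\big]\ge\min(\delta',1-\delta')\,\mathbb E|Z_n|.
$$

Since $\sqrt n\,Z_n$ converges in law to a nondegenerate Gaussian, $\liminf\sqrt n\,m_n>0$. It follows that $U'(0)\ge0$. Finally, $U'(0)=-\int(c+v)\pi(c)\phi'(c)\,dc$, which proves (11).

## Appendix III: Proof of Lemma 3

By Tonelli's theorem, $J(W)$ is the integral of $\alpha\int_a^{t_0}p_t\,dt$ over $W^c$ plus the integral of $(1-\alpha)\int_{t_0}^\infty p_t\,dt$ over $W$. The event $A$ selects the smaller integrand at every point. So $A$ minimizes $J$, and $J(A)<\infty$.

Write $\beta(t)=P_t(A)$. By (13),

$$
J(A)\le J(A_h)\le\alpha\int_a^{t_0+h}(1-\beta)\,dt+(1-\alpha)\int_{t_0+h}^\infty\beta\,dt
=J(A)+\int_{t_0}^{t_0+h}(\alpha-\beta)\,dt.
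$$

The average of $\beta$ over $[t_0,t_0+h]$ is thus at most $\alpha$. By Scheffé's lemma, $\beta$ is continuous, and letting $h\to0$ gives $\beta(t_0)\le\alpha$.

## References

[1] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, 2010.

[2] T. Chen, H. Ohlsson, and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes—revisited," *Automatica*, vol. 48, 2012.

[3] M. Yin and R. S. Smith, "Error bounds for kernel-based linear system identification with unknown hyperparameters," arXiv:2303.09842, version of March 2023.

[4] A. Capone, A. Lederer, and S. Hirche, "Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications," *Proc. ICML*, 2022.

[5] D. Romeres, G. Prando, G. Pillonetto, and A. Chiuso, "Classical vs. Bayesian methods for linear system identification: point estimators and confidence sets," arXiv:1507.00543, 2015.

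[6] B. L. Welch and H. W. Peers, "On formulae for confidence points based on integrals of weighted likelihoods," *J. Roy. Statist. Soc. B*, vol. 25, 1963.

[7] A. Sen, M. Y. Hirose, and P. Lahiri, "Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation," arXiv:2511.13037, 2025.

[8] H. Tak, "Frequency coverage properties of a uniform shrinkage prior distribution," arXiv:1612.03858, 2016.

[9] T. Zhang and M. Woodroofe, "Credible and confidence sets for the ratio of variance components in the balanced one-way model," *Sankhyā A*, vol. 64, 2002.

[10] É. Marchand and W. E. Strawderman, "On Bayesian credible sets in restricted parameter space problems and lower bounds for frequentist coverage," arXiv:1208.0028, 2012.

[11] A. Wald, "A note on the analysis of variance with unequal class frequencies," *Ann. Math. Statist.*, vol. 11, 1940.

[12] Y. Zhang, K. O. Ekvall, and A. J. Molstad, "Fast and reliable confidence intervals for a variance component," arXiv:2404.15060, 2024.

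[13] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[14] J. Kirschner, A. Krause, M. Meziu, and M. Mutný, "Confidence estimation via sequential likelihood mixing," arXiv:2502.14689, 2025.

[15] L. J. Gleser and J. T. Hwang, "The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models," *Ann. Statist.*, vol. 15, 1987.

[16] E. Hopf, "The general temporally discrete Markoff process," *J. Rational Mech. Anal.*, vol. 3, 1954.

[17] R. L. Berger and D. D. Boos, "P values maximized over a confidence set for the nuisance parameter," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[18] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, 1965.
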